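# LYAPUNOV EXPONENTS AND TURNPIKES FOR RANDOM PRODUCTS OF LIPSCHITZIAN CONVEX PROCESSES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A convex process is a set-valued mapping $T$ on $R^n$ whose graph is a convex cone containing the origin. In the growth models of von Neumann and Gale, $z\in T(y)$ says that the stocks $y$ can be turned into the stocks $z$ in one period. Rockafellar [1974] showed how much of linear algebra extends to such mappings, and he singled out a part that was missing. Outside the linear case and the case of free disposal, there was no theory saying what governs the powers $T^k$, or how the answer is related to optimizing trajectories.

For matrices, a very general answer is the multiplicative ergodic theorem of Oseledets [1968], which applies to stationary random products as well as to powers. The image of a ball under a long product has $n$ principal widths. Each grows at a definite exponential rate, and the corresponding directions form an invariant flag of subspaces.

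The aim of this paper is to prove this theorem for convex processes. We assume that the processes have compact values, map a fixed closed convex cone with interior into itself, and are defined and Lipschitzian on the whole of that cone. We also assume either that each has an invertible linear selection, or that the cone is the orthant and disposal is free. The constants involved must have integrable logarithms, which is automatic if only finitely many processes occur. We then determine the width, in every direction and up to a subexponential factor, of the set attainable from a full-dimensional set of initial states (Theorem 1). The same exponents govern the adjoint price trajectories (Theorem 2), and the flag serves as a hierarchy of turnpikes (Theorem 3). No irreducibility or strict convexity is required.

The hypotheses on the domain, on Lipschitz continuity and on nondegeneracy are each shown by a counterexample to be indispensable. Without the first, tossing a coin between two polyhedral processes can produce a growth rate that stays random and is governed by the arcsine law.

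The largest exponent is not new. It comes from the subadditive theorem of Kingman [1968]. It was studied for random von Neumann–Gale models by Arnold, Evstigneev and Gundlach [1999], and Gouëzel and Karlsson [2020] treat it for general nonexpansive mappings. Our concern is with the lower exponents. Several growth rates appear in the deterministic theories of Kemeny, Morgenstern and Thompson [1956] and of Rothblum and Whittle [1982]. The closest random result is that of Bousch and Mairesse [2006]. They prove an ergodic theorem, coordinate by coordinate, for a class of single-valued monotone mappings which they call uniformly topical; see also Merlet [2008]. The free disposal case of Theorem 1 is of that kind and overlaps with their work. There the relevant subspaces are spanned by coordinate vectors. In general they have to be constructed, and need not be spanned by faces of the cone.

The proof uses only a few properties of the mapping $C\to T(C)$ on convex sets, so we give it for any mapping with these properties. Birkhoff's theorem is the only ergodic theorem needed. Three devices are borrowed: the Lyapunov norms of the linear theory, the temperedness argument used for instance by Walters [1993], and the division of time into good and bad moments as in Katznelson and Weiss [1982]. Linearity is replaced by the comparison in Lemmas 1 and 5.

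## 2. Widths of convex sets

The letters $C,D,E,Q$ will denote nonempty compact convex subsets of $R^n$, and $B$ is the Euclidean unit ball. The *width* of $C$ in the direction $q$ is

$$w(C,q)=\max\{q\cdot(z-z')\mid z,z'\in C\}.$$

It is a seminorm in $q$, and it is additive and positively homogeneous in $C$.

We write $C\prec D$ if $D$ contains a translate of $C$. This relation is transitive and is preserved by addition and by nonnegative scalar multiplication. Also $C\prec C+D$, and $tC\prec C$ for $0\le t\le1$. We have

$$C\prec D\ \Longrightarrow\ w(C,\cdot)\le w(D,\cdot)\ \Longrightarrow\ C\prec(n+1)D.\tag{1}$$

Indeed, the middle condition means $C-C\subset D-D$, and Minkowski's theorem on the centroid gives $-D\prec nD$ (Schneider [2014, Section 2.3]).

The *principal widths* $s_1(C)\ge\dots\ge s_n(C)$ are defined by

$$s_i(C)=\min_{\dim W=n-i+1}\ \max\{w(C,q)\mid q\in W,\ |q|=1\}.$$

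If $C=MB$ for a matrix $M$, they are twice the singular values of $M$. For a subspace $U$ we put

$$\rho(C,U)=\min\{w(C,q)\mid q\in U,\ |q|=1\},\qquad \theta(C,U)=\max\{w(C,q)\mid q\perp U,\ |q|\le1\},$$

with $\rho=+\infty$ if $U=\{0\}$. Thus $\rho$ is the least width along $U$, and $\theta$ is the greatest width across it. If $r=\dim U$, then

$$\rho(C,U)\le s_r(C)\le\rho(C,U)+\theta(C,U),\qquad s_{r+1}(C)\le\theta(C,U),\tag{2}$$

whenever the indices make sense. The first inequality holds because every subspace of dimension $n-r+1$ meets $U$ nontrivially. For the others take $W=U^\perp+Rq$, where $q$ attains $\rho$, and $W=U^\perp$.

Fix a set $Q$ with nonempty interior. Choose $\kappa_0\ge1$ with $|q|/\kappa_0\le w(Q,q)\le\kappa_0|q|$, and let $\kappa=(n+1)\kappa_0$. The following lemma allows a set which is wide along $U$ to absorb the part of an error that lies along $U$.

LEMMA 1: Suppose that $D\prec aC+bQ$ with $a,b\ge0$, and that $\rho(C,U)\ge r>0$. Then $D\prec a'C+b'Q$, where

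$$a'=a+\kappa b/r,\qquad b'=\kappa\big(\theta(D,U)+a'\theta(C,U)\big).$$

Proof: Translate $D$ so that $D\subset aC+bQ$, and let $E=bQ\cap(D-aC)$. Then $D\subset aC+E$. Write $q=u+v$ with $u\in U$ and $v\perp U$. The two sets containing $E$ give

$$w(E,q)\le w(E,u)+w(E,v)\le\kappa_0b|u|+\big(\theta(D,U)+a\theta(C,U)\big)|q|.$$

Moreover $r|u|\le w(C,u)\le w(C,q)+\theta(C,U)|q|$. Hence

$$w(E,q)\le(\kappa_0b/r)\,w(C,q)+\kappa_0\big(\theta(D,U)+a'\theta(C,U)\big)\,w(Q,q).$$

By (1) we have $E\prec(\kappa b/r)C+b'Q$, and the lemma follows.

## 3. Definition of a regular transformation

Let $\mathcal K$ be a family of nonempty compact convex sets which contains $Q$ and is closed under addition and nonnegative scalar multiplication. We consider the following conditions on a mapping $F:\mathcal K\to\mathcal K$ and a number $L\ge1$. They are to hold for all $C,D\in\mathcal K$.

(A) $F(tC)=tF(C)$ for $t\ge0$, and $C\prec D$ implies $F(C)\prec F(D)$.

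(B) $F(C+Q)\prec F(C)+LQ$.

(C) $s_i(F(C))\ge s_i(C)/L$ for $i=1,\dots,n$.

Conditions (A) and (B) imply $F(aC+bQ)\prec aF(C)+LbQ$ for $a,b\ge0$.

There is an alternative to (C) which allows some directions to disappear altogether. Call a set $C\subset R^n_+$ *normal* if $z\in C$ and $0\le z'\le z$ imply $z'\in C$. For $S\subset\{1,\dots,n\}$, let $Q_S$ be the set of points of $[0,1]^n$ whose coordinates outside $S$ vanish. Let $e_i$ be the $i$-th coordinate vector.

(C′) The members of $\mathcal K$ are normal, they include all the $Q_S$, and $Q=[0,1]^n$. Each of the numbers $w(F(Q_S),e_i)$ is either $0$ or at least $1/L$.

We call $F$ *regular with constant* $L$ if it satisfies (A), (B), and one of (C), (C′).

Example 1 (Lipschitzian Convex Processes). Let $K$ be a closed convex cone with nonempty interior. Let $T$ be a convex process with closed graph, effective domain $D(T)$ and range $R(T)$. Suppose that

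(a) $D(T)=K$, $R(T)\subset K$, and $T(0)=\{0\}$;

(b) $T(y)\subset T(y')+\ell|y-y'|B$ for all $y,y'\in K$;

(c) there is an invertible matrix $M$ with $My\in T(y)$ for all $y\in K$.

Let $\mathcal K$ consist of the compact convex sets with $0\in C\subset K$, and put $Q=K\cap B$ and $F(C)=T(C)$. If $C+y\subset D$ for two members of $\mathcal K$, then $y\in K$. Thus $T(y)$ is nonempty and $T(C)+T(y)\subset T(D)$, which gives (A). Next, $T(C+Q)\subset T(C)+\ell B$ and $B\prec2\kappa Q$, which gives (B). Finally $T(C)\supset MC$ gives (C). We may take $L=\max\{1,2\kappa\ell,\|M^{-1}\|\}$.

Every polyhedral convex process is Lipschitzian on its domain (Walkup and Wets [1969]), so that (b) is then no restriction. Condition (c) holds, for instance, if every good can be left in storage and some fixed positive fraction of it survives. Nothing is assumed about disposal.

Example 2 (Von Neumann and Gale Models). Let $T$ satisfy (a) and (b) with $K=R^n_+$, and let every $T(y)$ be normal. Take $\mathcal K$ to be the family of normal compact convex sets, and $F(C)=T(C)$. Conditions (A) and (B) hold as before. Condition (C′) holds for large $L$, because it concerns only finitely many numbers. This covers every von Neumann model with free disposal in which each activity needs some input. Goods may be perishable and jointly produced.

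Example 3 (Linear Algebra). If $K=R^n$ in Example 1, then $T$ is an invertible matrix. More generally, let $\mathcal M$ be a compact set of matrices, at least one of them invertible. Let $\mathcal K$ be the family of compact convex sets symmetric about $0$, on which $\prec$ is inclusion. Then $F(C)=\operatorname{conv}\bigcup_{M\in\mathcal M}MC$ is regular, with $Q=B$.

Example 4 (Monotone Mappings). Let $f:R^n_+\to R^n_+$ be order-preserving, positively homogeneous and Lipschitzian. On the family of boxes $[0,y]$, the mapping $F([0,y])=[0,f(y)]$ satisfies (A), (B) and (C′). This is the setting nearest to Bousch and Mairesse [2006].

## 4. The multiplicative ergodic theorem

Let $\sigma$ be an invertible, ergodic, measure-preserving transformation of a probability space $\Omega$. For each $\omega$ let $F_\omega:\mathcal K\to\mathcal K$ be regular with constant $L(\omega)$, the same alternative (C) or (C′) applying to all $\omega$. We assume that $(\omega,C)\to F_\omega(C)$ is measurable, sets being given the Hausdorff metric.

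Write $F_j=F_{\sigma^j\omega}$. For a random variable such as $L$, write similarly $L_j=L(\sigma^j\omega)$. The set attainable at time $k$, starting from $Q$ at time $j\le k$, is

$$C_{j,k}=F_{k-1}\cdots F_{j+1}F_j(Q).$$

THEOREM 1: Suppose that $\log L$ is integrable. There are nonrandom real numbers $\lambda_1>\dots>\lambda_m$, with $0\le m\le n$, and random subspaces

$$\{0\}=U_0(\omega)\subsetneq U_1(\omega)\subsetneq\dots\subsetneq U_m(\omega),$$

with the following properties for almost every $\omega$. Let $\pi_l(\omega)$ be the orthogonal projection on $U_l(\omega)$. Then, as $k-j\to\infty$ with $j\le0\le k$,

$$w(C_{j,k},q)=e^{o(k-j)}\max_{1\le l\le m}\ e^{\lambda_l(k-j)}\,|\pi_l(\sigma^k\omega)q|\tag{3}$$

uniformly in $q$, an empty maximum being $0$. The subspaces are invariant, in the sense that

$$\theta\big(F_\omega(C),U_l(\sigma\omega)\big)\le\kappa^2L(\omega)\,\theta\big(C,U_l(\omega)\big)\quad\text{for all }C\in\mathcal K.\tag{4}$$

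Under (C), we have $U_m=R^n$, the dimensions of the $U_l$ are nonrandom, and

$$\lim_{k\to\infty}\frac1k\log s_i(C_{0,k})=\lambda_l\quad\text{for}\quad\dim U_{l-1}<i\le\dim U_l.\tag{5}$$

Under (C′), the $U_l$ are spanned by coordinate vectors.

In particular, the limit

$$\chi(\omega,q)=\lim_{k\to\infty}\frac1k\log w(C_{-k,0},q)\tag{6}$$

exists for every $q$. It is $\lambda_l$ for the first $l$ with $\pi_l(\omega)q\ne0$, and $-\infty$ if there is no such $l$. The exponents and the flag are therefore unique. By (A), they are unchanged if the initial set $Q$ is replaced by any other member of $\mathcal K$ with nonempty interior.

For invertible matrices, Theorem 1 is the filtration form of Oseledets' theorem. If $\Omega$ is a single point, it describes the powers of one process. Even then the exponents cannot be read from the linear selections, nor from the relation $\mu y\in T(y)$. Consider on $R^2_+$ the process

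$$T(a,c)=\{(4a,z)\mid c\le z\le c+\min(a,c)\}.$$

The $k$-th image of the unit square contains $0$, $(4^k,0)$ and $(4^k,2^k)$, and it lies in $[0,4^k]\times[0,2^k]$. The exponents are thus $\log4$ and $\log2$. Yet the only linear selection is $(a,c)\to(4a,c)$, and $2y\in T(y)$ has only the solution $y=0$.

Theorem 1 is proved in the next two sections. A positive finite random variable $g$ will be called *tempered* if $k^{-1}\log g_k\to0$ almost surely as $k\to\pm\infty$.

LEMMA 2: If $\log^+(g_1/g_0)$ is integrable, then $g$ is tempered. In particular, $L$ is tempered.

Proof: By Birkhoff's theorem, $k^{-1}\log(g_k/g_0)$ converges almost surely, in both directions, to the mean of $\log(g_1/g_0)$, which might a priori be $-\infty$. By stationarity it converges to $0$ in probability. Hence the mean is $0$.

## 5. Subsidized growth and the invariant subspaces

Fix a real number $\alpha$. We discount the system at the rate $\alpha$ and give it a subsidy $Q$ in every period. That is, we define

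$$G_0^\alpha(\omega)=Q,\qquad G^\alpha_{N+1}(\sigma\omega)=e^{-\alpha}F_\omega\big(G_N^\alpha(\omega)\big)+Q.$$

By (A) and induction, these sets increase with $N$ and decrease with $\alpha$ in the sense of $\prec$. Also

$$F_{k-1}\cdots F_j\big(G^\alpha_N(\sigma^j\omega)\big)\prec e^{\alpha(k-j)}G^\alpha_{N+k-j}(\sigma^k\omega).\tag{7}$$

The vectors $q$ for which $w(G^\alpha_N(\omega),q)$ stays bounded form a subspace. Let $U^\alpha(\omega)$ be its orthogonal complement. It depends measurably on $\omega$ and decreases with $\alpha$. When $\alpha$ is understood, we abbreviate

$$\rho_j(C)=\rho(C,U^\alpha(\sigma^j\omega)),\qquad\theta_j(C)=\theta(C,U^\alpha(\sigma^j\omega)).$$

A pointwise bounded family of seminorms on a finite-dimensional space is uniformly bounded on the unit ball. An increasing sequence of continuous functions which tends to $+\infty$ on a compact set does so uniformly. Hence

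$$\Gamma(\omega):=1+\sup_N\theta_0(G_N^\alpha(\omega))<\infty,\qquad\lim_{N\to\infty}\rho_0(G_N^\alpha(\omega))=+\infty.\tag{8}$$

LEMMA 3: For every $C\in\mathcal K$ and $j\le k$,

$$\theta_1(F_0(C))\le\kappa^2L_0\,\theta_0(C),\tag{9}$$

$$\theta_k(F_{k-1}\cdots F_j(C))\le\kappa\,\Gamma_k\,e^{\alpha(k-j)}\,\theta_j(C).\tag{10}$$

Moreover, $\Gamma$ is tempered.

Proof: Write $G_N=G^\alpha_N(\omega)$. Choose $b>0$ with $C\prec bQ$, and let $\varepsilon>0$. For large $N$ we have $\rho_0(G_N)\ge\kappa b/\varepsilon$. Lemma 1, applied to the relation $C\prec0\cdot G_N+bQ$, then gives

$$C\prec\varepsilon G_N+\kappa\big(\theta_0(C)+\varepsilon\Gamma_0\big)Q.\tag{11}$$

Apply $F_0$, using (A) and (B). Since $\theta_1(F_0(G_N))\le e^\alpha\Gamma_1$ by (7), we obtain

$$\theta_1(F_0(C))\le\varepsilon e^\alpha\Gamma_1+\kappa^2L_0\big(\theta_0(C)+\varepsilon\Gamma_0\big).$$

Letting $\varepsilon\to0$ proves (9).

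Since $Q\prec G_N$, relation (11) also gives $C\prec(\varepsilon+\kappa\theta_0(C)+\kappa\varepsilon\Gamma_0)G_N$. Together with (7), this proves (10) for $j=0$, and hence for every $j$.

Finally, (9) applied to $G_N$ yields $\Gamma_1\le1+\kappa+\kappa^2e^{-\alpha}L_0\Gamma_0$. Thus $\Gamma$ is tempered by Lemma 2.

We can now define the exponents. Let $\alpha<\beta$, and suppose that $U^\alpha(\omega)=U^\beta(\omega)$. Apply (9), with $\beta$ in place of $\alpha$, to the sets $G_N^\alpha(\omega)$. It shows that the widths of $G^\alpha_{N+1}(\sigma\omega)$ across $U^\beta(\sigma\omega)$ are bounded. Hence $U^\alpha(\sigma\omega)=U^\beta(\sigma\omega)$. By ergodicity, $U^\alpha$ and $U^\beta$ are either almost surely equal or almost surely different.

Almost sure equality therefore divides the real line into at most $n+1$ intervals, some of which may be single points. If $\alpha$ exceeds the mean of $\log L$, then

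$$G_N^\alpha(\omega)\prec\Big(1+\sum_{i\ge1}e^{-\alpha i}L_{-1}\cdots L_{-i}\Big)Q$$

with a convergent series, so that $U^\alpha=\{0\}$. Let $\lambda_1>\dots>\lambda_m$ be the finite end points of the intervals, and put $\lambda_0=+\infty$, $\lambda_{m+1}=-\infty$. We define

$$U_l=U^\alpha\quad\text{for}\quad\lambda_{l+1}<\alpha<\lambda_l.$$

These subspaces increase strictly from $U_0=\{0\}$, so $m\le n$. Property (4) is (9). Null sets will cause no difficulty, since countably many values of $\alpha$ suffice.

So far we have not used (C) or (C′). They provide a crude bound on what can be lost in one period.

LEMMA 4: Let $\lambda_{l+1}<\alpha<\lambda_l$ with $1\le l\le m$. Almost surely, for every $C\in\mathcal K$,

$$\rho_1(F_0(C))\ge\frac{\rho_0(C)}{n^2L_0}-\theta_1(F_0(C)).\tag{12}$$

Under (C), the dimension of $U_l$ is nonrandom. Under (C′), $U_l$ is spanned by coordinate vectors.

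Proof: Assume (C), and let $r=\dim U_l(\omega)$. By (2) and (8), $s_r(F_0(G_N))\ge\rho_0(G_N)/L_0\to\infty$, while $\theta_1(F_0(G_N))$ is bounded. By (2) again, $\dim U_l(\sigma\omega)\ge r$. Ergodicity makes the dimension constant. Then

$$\rho_1(F_0(C))+\theta_1(F_0(C))\ge s_r(F_0(C))\ge s_r(C)/L_0\ge\rho_0(C)/L_0.$$

Now assume (C′). A normal set satisfies

$$\max_i|q_i|\,w(C,e_i)\le w(C,q)\le\sum_i|q_i|\,w(C,e_i).$$

Hence $U_l(\omega)$ and $U_l(\sigma\omega)$ are spanned by coordinate vectors, say with index sets $S$ and $S'$. For each $N$ there is a number $t$ with $G_N\subset tQ_S+\Gamma_0Q$. If $w(F_0(Q_S),e_i)=0$, it follows that $w(F_0(G_N),e_i)\le L_0\Gamma_0$ for all $N$, so that $i\notin S'$. Thus $w(F_0(Q_S),e_i)\ge1/L_0$ for every $i\in S'$.

By convexity and normality, $C\supset(\rho_0(C)/n)Q_S$. Therefore $w(F_0(C),e_i)\ge\rho_0(C)/(nL_0)$ for $i\in S'$, and (12) follows.

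## 6. Removing the subsidy

Inequality (10) will give the upper estimate in (3). For the lower estimate we must show that the growth along $U_l$ does not depend on the subsidy. The difficulty is that the subsidy also supplies the slow directions, and in a nonlinear system these might be needed to sustain the fast ones.

Fix $l$ with $1\le l\le m$, and fix

$$\lambda_{l+1}<\alpha<\beta<\gamma<\lambda_l.$$

All three numbers define the subspace $U_l$, to which $\rho_j$ and $\theta_j$ now refer. We keep the variable $\Gamma$ belonging to $\alpha$. It also bounds $\theta_0(G^\gamma_N(\omega))$.

LEMMA 5: There is an almost surely finite random integer $N(\omega)\ge1$ with the following property. Let $N\ge N(\omega)$, and let $C_{-N},\dots,C_0\in\mathcal K$ satisfy

$$C_{j+1}=F_j(C_j),\qquad\rho_j(C_j)\ge e^{\beta j},\qquad\theta_j(C_j)\le e^{\gamma j}\qquad(-N\le j<0).$$

Then $\rho_0(C_0)\ge1$.

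Proof: We compare $C_j$ with the subsidized sets $D_j=e^{\gamma j}G^\gamma_{N+j}(\sigma^j\omega)$. These satisfy

$$D_{-N}=e^{-\gamma N}Q,\qquad D_{j+1}=F_j(D_j)+e^{\gamma(j+1)}Q,\qquad\theta_j(D_j)\le\Gamma_je^{\gamma j}.$$

Put $H_j=1+\kappa e^{-\gamma}L_{j-1}\Gamma_{j-1}$, which is tempered. We construct numbers $a_j,b_j\ge0$ with

$$D_j\prec a_jC_j+b_jQ,\qquad b_j\le H_je^{\gamma j}(1+a_j).\tag{13}$$

For $j=-N$ take $a_j=0$ and $b_j=e^{\gamma j}$. Given (13) for some $j<0$, put

$$a_{j+1}=a_j+\kappa b_je^{-\beta j}.$$

By Lemma 1,

$$D_j\prec a_{j+1}C_j+\kappa\Gamma_je^{\gamma j}(1+a_{j+1})Q.$$

Applying $F_j$ and adding $e^{\gamma(j+1)}Q$, we obtain (13) for $j+1$.

The construction gives $1+a_{j+1}\le(1+a_j)(1+\kappa H_je^{(\gamma-\beta)j})$. Consequently

$$1+a_0\le A(\omega):=\prod_{j<0}\big(1+\kappa H_je^{(\gamma-\beta)j}\big).$$

The product converges because $\gamma>\beta$ and $H$ is tempered. It depends neither on $N$ nor on the sets $C_j$. Now (13) for $j=0$ yields

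$$\rho_0(G_N^\gamma(\omega))\le A(\omega)\big(\rho_0(C_0)+\kappa H_0\big).$$

The left side increases to $+\infty$ with $N$. It suffices to take for $N(\omega)$ the first $N\ge1$ at which it reaches $A(\omega)(1+\kappa H_0)$.

LEMMA 6: There is a tempered random variable $\mu>0$ such that, almost surely,

$$\rho_k(C_{j,k})\ge\mu_j\,e^{\alpha(k-j)}\quad\text{for all }j\le k.\tag{14}$$

Proof: Given an integer $N$, call a time $k\ge1$ *good* if $k\ge N$ and $N(\sigma^k\omega)\le N$, and *bad* otherwise. Define numbers $r_k$ by $r_0=1$ and

$$\frac{r_k}{r_{k-1}}=\begin{cases}e^\beta&\text{if $k$ is good,}\\ \min\{e^\beta,\ (2n^2L_{k-1})^{-1}\}&\text{if $k$ is bad.}\end{cases}$$

By Birkhoff's theorem, $k^{-1}\log r_k$ converges almost surely to a constant. Since $\log L$ is integrable, this constant tends to $\beta$ as $N\to\infty$. Fix $N$ so that it exceeds $\alpha$. As $\Gamma$ is tempered, there is then a finite number $c=c(\omega)$ such that

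$$\Gamma_{k+j}\,e^{\alpha(k+j)}\le c\,r_k\,e^{\gamma j}\quad\text{for all }k\ge0,\ -N\le j\le0.\tag{15}$$

By (8), we can choose $J$ so that the set $C_0=G_J^\alpha(\omega)$ has $\rho_0(C_0)\ge c$. Let $C_{k+1}=F_k(C_k)$. Whatever the value of $J$, relation (7) gives

$$\theta_k(C_k)\le\Gamma_ke^{\alpha k}.\tag{16}$$

We claim that $\rho_k(C_k)\ge c\,r_k$ for every $k\ge0$. Suppose this holds at all times before $k$. If $k$ is bad, then (12), (15) and (16) give

$$\rho_k(C_k)\ge\frac{c\,r_{k-1}}{n^2L_{k-1}}-c\,r_k\ge c\,r_k.$$

Suppose $k$ is good. No ratio $r_i/r_{i-1}$ exceeds $e^\beta$, so for $-N\le j<0$ we have

$$\rho_{k+j}(C_{k+j})\ge c\,r_k\,e^{\beta j},\qquad\theta_{k+j}(C_{k+j})\le c\,r_k\,e^{\gamma j},$$

the second by (15) and (16). Lemma 5, applied at $\sigma^k\omega$ to the sets $C_{k+j}/(c\,r_k)$, gives $\rho_k(C_k)\ge c\,r_k$. This proves the claim.

Since $C_0\prec tQ$ for some $t>0$, it follows that

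$$\mu(\omega):=\inf_{k\ge0}e^{-\alpha k}\rho_k(C_{0,k})>0.$$

This gives (14). Finally, $F_0(Q)\prec L_0Q$ implies $C_{0,k+1}\prec L_0C_{1,k+1}$, whence $\mu_1\ge e^\alpha\mu_0/L_0$. Lemma 2, applied to $1/\mu$, shows that $\mu$ is tempered.

Proof of Theorem 1: Put $t=k-j$, where $j\le0\le k$. Then every tempered variable is $e^{o(t)}$ at the times $j$ and $k$. Let $\alpha$ decrease to $\lambda_l$ in (10), and let it increase to $\lambda_l$ in (14). We obtain, uniformly in $q$,

$$\begin{aligned}w(C_{j,k},q)&\le e^{\lambda_lt+o(t)}|q|&&\text{for }q\perp U_{l-1}(\sigma^k\omega),\\ w(C_{j,k},q)&\ge e^{\lambda_lt-o(t)}|q|&&\text{for }q\in U_l(\sigma^k\omega).\end{aligned}\tag{17}$$

By (10), the widths across $U_m$ decrease faster than any exponential. Under (C), we have $s_n(C_{0,k})\ge s_n(Q)/(L_0\cdots L_{k-1})$, and this forces $U_m=R^n$. Under (C′), induction shows that each $w(C_{j,k},e_i)$ is either $0$ or at least $(n^tL_j\cdots L_{k-1})^{-1}$. Indeed, a normal set whose nonzero coordinate widths are those indexed by $S$, and are at least $\delta$, lies between $(\delta/n)Q_S$ and a multiple of $Q_S$. In both cases, therefore, the widths across $U_m(\sigma^k\omega)$ vanish for large $t$.

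We may thus suppose that $q=q_1+\dots+q_m$, with $q_l\in U_l(\sigma^k\omega)$ and $q_l\perp U_{l-1}(\sigma^k\omega)$. Put $x_l=e^{\lambda_lt}|q_l|$. The maximum in (3) lies between $\max x_l$ and $n\max x_l$, so the upper estimate follows from (17). For the lower estimate, (17) gives

$$w(C_{j,k},q)\ge w(C_{j,k},q_1+\dots+q_l)-\sum_{i>l}w(C_{j,k},q_i)\ge e^{-o(t)}x_l-e^{o(t)}\sum_{i>l}x_i.$$

Taking $l=m,m-1,\dots,1$ in turn, we find $x_l\le e^{o(t)}w(C_{j,k},q)$ for each $l$. This proves (3). Formula (5) follows from (2) and (17). The remaining assertions were proved in Section 5.

## 7. Adjoint processes and optimizing trajectories

In this section $F_\omega(C)=T_\omega(C)$, where the $T_\omega$ are as in Example 1 or as in Example 2, and $\log L$ is integrable. We use the notation of Rockafellar [1974]:

$$\langle C,q\rangle=\max\{q\cdot z\mid z\in C\},\qquad T^*(q)=\{p\mid p\cdot y\ge q\cdot z\text{ whenever }z\in T(y)\}.$$

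A *price trajectory* from $q$ is an infinite sequence with $p_0=q$ and $p_i\in T^*_{-i}(p_{i-1})$ for $i\ge1$. It runs backward in time. Let $K^+$ be the cone of vectors which are nonnegative on $K$.

The exponent $\chi(\omega,q)$ was defined by maximizing over production plans of finite length. It can also be obtained by minimizing over infinite price trajectories.

THEOREM 2: For almost every $\omega$ and every $q$, the number $\chi(\omega,q)$ is the infimum of the $\alpha$ such that both $q$ and $-q$ have price trajectories with $|p_i|=O(e^{\alpha i})$. If $q\in K^+$, the condition on $-q$ may be omitted, and

$$\lim_{k\to\infty}\frac1k\log\langle T_{-1}\cdots T_{-k}(y),q\rangle=\chi(\omega,q)\quad\text{for every }y\in\operatorname{int}K.\tag{18}$$

Proof: If $p_i^\pm$ are price trajectories from $\pm q$, then

$$w(C_{-k,0},q)\le\langle Q,p_k^+\rangle+\langle Q,p_k^-\rangle.$$

Hence $\chi$ does not exceed the infimum.

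For the converse, consider first one process $T$. The function $y\to\langle T(y),q\rangle$ is concave and positively homogeneous on $K$, with Lipschitz constant $\ell|q|$. Its supergradients at interior points lie in the compact convex set $P=T^*(q)\cap\ell|q|B$. It therefore equals $\min_{p\in P}p\cdot y$ on the interior of $K$, and by continuity on $K$. The minimax theorem gives, for each $C\in\mathcal K$, a vector $p\in P$ with

$$\langle C,p\rangle=\langle T(C),q\rangle.\tag{19}$$

Let $\alpha>\chi(\omega,q)$ be rational and different from the exponents, so that $q\perp U^\alpha(\omega)$. All members of $\mathcal K$ contain $0$, so the sets $G_N^\alpha$ increase by inclusion. Put

$$\Psi(\omega,p)=\sup_N\langle G_N^\alpha(\omega),p\rangle.$$

Then $\Psi(\omega,\pm q)$ is finite. Apply (19) to $T_{-1}$ and the sets $G_N^\alpha(\sigma^{-1}\omega)$, and take a cluster point of the resulting vectors. This gives $p_1\in T_{-1}^*(q)$ with $\Psi(\sigma^{-1}\omega,p_1)\le e^\alpha\Psi(\omega,q)$. Repeating the step, we obtain price trajectories from $\pm q$ with

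$$\langle Q,p_i^\pm\rangle\le\Psi(\sigma^{-i}\omega,p_i^\pm)\le e^{\alpha i}\Psi(\omega,\pm q).$$

For every $y\in K$ there is a $z\in T_{-1}\cdots T_{-i}(y)$, and then $p_i^\pm\cdot y\ge\pm q\cdot z$. Thus $p_i^++p_i^-\in K^+$. The upper bound for each of $p_i^\pm$ on $Q$ therefore gives a lower bound for the other. Since $Q$ has nonempty interior, $|p_i^\pm|=O(e^{\alpha i})$.

If $q\in K^+$, then $-q,0,0,\dots$ is a price trajectory, and $w(C_{-k,0},q)=\langle C_{-k,0},q\rangle$. For $y\in\operatorname{int}K$, choose $\delta>0$ with $\delta y\in Q$ and $y-\delta Q\subset K$. The value in (18) then lies between $\delta$ and $1/\delta$ times $\langle C_{-k,0},q\rangle$. This proves (18).

We turn to turnpikes. By a *plan of length $k$* we mean a sequence $y_0,\dots,y_k$ with $y_{i+1}\in T_{i-k}(y_i)$. It starts at time $-k$ and ends at time $0$. Let $d_l(i)$ be the distance of $y_i$ from $U_l(\sigma^{i-k}\omega)$.

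THEOREM 3: The following holds for almost every $\omega$. Let $\chi(\omega,q)=\lambda_l$. For each $k$ let a plan of length $k$ be given, with $y_0$ in a fixed bounded set and $|q\cdot y_k|\ge e^{\lambda_lk-o(k)}$. Then, uniformly for $0\le i\le k$,

$$d_{l-1}(i)=e^{\lambda_li+o(k)},\qquad d_l(i)\le e^{\alpha i+o(k)}\quad\text{for each }\alpha>\lambda_{l+1}.$$

This applies in particular if $q\in K^+$ and the plans maximize $q\cdot y_k$ from a fixed $y_0\in\operatorname{int}K$.

Proof: Apply (10) to the smallest member of $\mathcal K$ containing $y_i$. This is a segment in Example 1 and a box in Example 2. In either case its greatest width across $U_h(\sigma^{i-k}\omega)$ is $d_h(i)$. Since $\Gamma$ is tempered, we get

$$d_h(i')\le e^{\alpha(i'-i)+o(k)}\,d_h(i)\quad\text{for }0\le i\le i'\le k,\ \ \alpha>\lambda_{h+1}.$$

The pair $(0,i)$, with $h=l-1$ and $h=l$, gives both upper estimates. Since $q\perp U_{l-1}(\omega)$, we have $d_{l-1}(k)\ge|q\cdot y_k|/|q|$. The pair $(i,k)$, with $h=l-1$, then gives the lower estimate. The last assertion follows from (18).

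Thus the terminal prices select one level of the flag. The directions in $U_{l-1}$ are abundant, and no claim is made about them. Modulo these directions, an optimal plan grows at the rate $\lambda_l$ throughout. After any fixed positive fraction of the horizon, its angle with $U_l/U_{l-1}$ is exponentially small.

## 8. Counterexamples and open questions

By (6) and stationarity, Theorem 1 has the following consequence. For fixed $q$, the distribution of $k^{-1}\log w(C_{0,k},q)$ converges to a law carried by finitely many points of $[-\infty,\infty)$. This fails in each of the three examples below. We take $Q$ to be the unit cube.

Counterexample 1 (No Lipschitz Condition). This is in the spirit of an example of Gunawardena and Keane [1995]. Let $t_i=2^{-4^i}$ and

$$g(t)=\sum_{i\ge1}\min\{t_i,\ t/t_i\}.$$

The function $g$ is concave, nondecreasing, continuous and bounded on $R_+$, with $g(0)=0$. On $R^3_+$ define

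$$T(a,b,c)=\{(a,z,c/2)\mid b/4\le z\le b/4+a\,g(c/a)\},$$

where $a\,g(c/a)=0$ if $a=0$. This closed convex process satisfies (a) and (c) of Example 1. Because $g(2t)\le2g(t)$, the width of $T^k(Q)$ in the second coordinate lies between $g(2^{-k})$ and $4^{-k}+4g(2^{-k})$. But $g(t)$ is of order $t^{1/2}$ along $t=t_i^2$, and of order $t^{4/5}$ along $t=t_i^5$. So there is no growth rate, although nothing is random.

Counterexample 2 (No Lower Bound). Let $\xi_j$ be independent, with $P(\xi_j>t)=1/t$ for $t\ge1$. On $R^2_+$ define

$$T_j(a,c)=[0,a]\times[0,\min\{c,\ e^{-\xi_j}a\}].$$

These von Neumann models satisfy (A) and (B) with $L=1$. The width of $C_{0,k}$ in the second coordinate is $\exp(-\max_{0\le j<k}\xi_j)$, and

$$P\Big(\max_{0\le j<k}\xi_j\le tk\Big)\to e^{-1/t}.$$

The limit law is continuous. For matrices, integrability of $\log^+\|M\|$ alone ensures that the exponents exist. For convex processes no such one-sided hypothesis suffices.

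Counterexample 3 (States Without Successors). Let $\xi_j=\pm1$ be fair coin tosses. On the cone of $(b,u,v,c)\in R^4_+$ with $v\le u$ and $c\le u$, define

$$T_j(b,u,v,c)=\{(4b,\ u+t,\ 2^{\xi_j}(v+t),\ 2c)\mid0\le t\le b\},$$

and let $T_j$ be empty elsewhere. Only two processes occur. They are polyhedral, have bounded values, and have invertible linear selections. Their ranges, however, are not contained in their domain.

Let $S_j=\xi_0+\dots+\xi_{j-1}$, and let $\tau$ be the first time at which $S_0,\dots,S_{k-1}$ reaches its maximum. Consider a trajectory of length $k$ starting in $Q$, with controls $t_j$. Since $S_\tau-S_j\ge1$ for $j<\tau$, we have

$$2\sum_{j<\tau}t_j\le v_\tau\le u_\tau\le1+\sum_{j<\tau}t_j.$$

Hence $c_\tau\le u_\tau\le2$, and $c_k\le2^{k-\tau+1}$.

On the other hand, suppose $\tau\ge k/3$. Start from $(1,1,0,2^{-\tau})$, take $t_\tau=4^\tau$, and let the other controls vanish. Both constraints hold at the times $0,\dots,k-1$, and $c_k=2^{k-\tau}$. Therefore

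$$\frac1k\log_2w(C_{0,k},e_4)=1-\frac\tau k+O(1/k)\quad\text{on the event }\tau\ge k/3.$$

The ratio $\tau/k$ converges in distribution to the arcsine law on $[0,1]$ (Feller [1968, Chapter III]). The growth rate is thus spread over a whole interval.

Two questions remain open. Our plans may depend on the entire sequence of technologies, and we have not shown that a similar flag exists when decisions depend only on the past. We also do not know whether the limit (6) always exists under (A) and (B) alone when only finitely many transformations occur.
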